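# Recovering the mislabeling probability without modeling it in multi-class boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Eta-Boost.M assumes a particular form for the probability $\delta(x)$ of mislabeling an input $x$. We ask whether any form has to be assumed. With three or more classes, the low interaction order of the weak hypotheses can by itself separate the original posterior from an arbitrary $\delta(x)$, using one label per example. For decision stumps and $G$ classes, every discriminant function without ties that depends on more than $\max(G,4)$ features is identifiable, and this number is exact. For trees of depth $k$, a number of active features depending only on $k$ always suffices, and $4k+1$ features suffice for almost every ensemble. We also prove that the identification is stable. The original posterior can then be estimated at the rates known for correct labels, with no smoothness condition on $\delta$.

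## 1 Introduction

A boosting algorithm builds a discriminant function as a sum of simple hypotheses, and the logistic model turns this sum into a posterior distribution [2]. Takenouchi, Eguchi, Murata and Kanamori [1] studied a multi-class model in which the label is exchanged for each of the other labels with a probability $\delta(x)$. They observed that the Bayes rule does not depend on $\delta$. They also derived Eta-Boost.M, in which $\delta(x)$ is a specified decreasing function of the divergence between the uniform distribution and the posterior.

The posterior, unlike the Bayes rule, does depend on $\delta$. A flat distribution of observed labels may come from an ambiguous input or from careless labeling. Can the data distinguish these explanations when nothing is assumed about the form of $\delta$?

Known identification results restrict the mislabeling or use additional observations. Constant mislabeling probabilities can be identified in parametric logistic models [3, 4]. For probabilities depending on the input, Lewbel [5] uses a covariate that does not affect the mislabeling, and Berthon et al. [6] use confidence scores. Liu, Cheng and Zhang [7] show that a general transition matrix at a single input requires three conditionally independent labels. For the model of [1], symmetric losses preserve a classifier of zero risk [8], but this does not identify a posterior.

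In this paper, we use the fact that each weak hypothesis reads only a few features. The discriminant function is then a sum of functions of a few features. These functions may be discontinuous, the features may be discrete, and $\delta$ may depend on all the features in any way. Section 3 shows that this structure identifies both the posterior and $\delta$ when enough features matter. Section 4 finds the exact number of features for decision stumps, the weak hypotheses used in [1]. Section 5 gives an estimator and its rate of convergence. To our knowledge, these are the first results that recover a nonparametric posterior from single labels in this model with $\delta(x)$ left free.

## 2 Probabilistic model for mislabeling

### 2.1 Formulation

Let $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_d$ be the feature space and $\mathcal Y=\{1,\dots,G\}$ the label set. We regard a discriminant function as a vector $H(x)=(H(x,y))_{y\in\mathcal Y}$, normalized to have sum zero, and put

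$$p_H(y|x)=\frac{\exp H(x,y)}{\sum_{y'}\exp H(x,y')}.$$

The differences $H(x,y)-H(x,y')$ are the log-odds. Two labels are *tied* at $x$ if their log-odds vanish there.

Let $\mathcal H_k$ consist of the sums of functions each depending on at most $k$ features. Every combination of decision stumps belongs to $\mathcal H_1$, and every combination of trees of depth $k$ belongs to $\mathcal H_k$.

The mislabeling model of [1] is

$$p_{H,\delta}(y|x)=(1-G\delta(x))\,p_H(y|x)+\delta(x),\qquad 0\le\delta(x)<1/G. \tag{1}$$

With the uniform distribution $p_U$, it reads $p_{H,\delta}-p_U=(1-G\delta)(p_H-p_U)$.

### 2.2 Twins of a discriminant function

**Definition 1.** We call $H'$ a *twin* of $H$ if $p_{H,\delta}=p_{H',\delta'}$ for some $\delta$ and $\delta'$. We call $H\in\mathcal H_k$ *identifiable* if its only twin in $\mathcal H_k$ is itself.

If $H$ is identifiable, then $p_{H,\delta}$ also determines $\delta(x)$ wherever $p_H(\cdot|x)\ne p_U$. At the remaining points $\delta(x)$ has no effect.

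Write $s_y=\exp H(x,y)$ and $s'_y=\exp H(x,y)$ with $H'$ in place of $H$. Either vector may be rescaled by a positive function of $x$. By (1), twins are the pairs for which $p_{H'}-p_U$ is a positive multiple of $p_H-p_U$ at each $x$. Equivalently,

$$s'_y=a(x)s_y+b(x)\quad(y\in\mathcal Y),\qquad a(x)>0. \tag{2}$$

Twins therefore have the same ties.

**Remark 1.** If $G=2$ or $d\le k$, no nonzero $H$ is identifiable.

*Proof.* In the first case $2H$ is a twin. In the second, $\mathcal H_k$ contains every discriminant function, and we take $s'_y=s_y+1$. $\square$

From now on $G\ge3$. Fix three labels, named $1,2,3$, and read their indices modulo 3. Put

$$z_i=s_{i+1}s'_{i+2},\qquad w_i=s_{i+2}s'_{i+1}.$$

By definition,

$$z_1z_2z_3=w_1w_2w_3,\qquad \frac{s_i}{s_{i+1}}=\frac{w_{i+1}}{z_i},\qquad \frac{s'_i}{s'_{i+1}}=\frac{z_{i+1}}{w_i}. \tag{3}$$

The three points $(s_y,s'_y)$ are collinear if and only if

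$$z_1+z_2+z_3-w_1-w_2-w_3=0, \tag{4}$$

so twins satisfy (4). Differentiating (4) with respect to $H'$ at $H'=H$, in a direction $h$, gives

$$\sum_{i=1}^3\frac{h(x,i+2)-h(x,i+1)}{s_i}=0. \tag{5}$$

**Definition 2.** We call $H\in\mathcal H_k$ *rigid* if it is identifiable and $h=0$ is the only element of $\mathcal H_k$ that satisfies (5) for every $x$ and every three labels.

## 3 Identifiability for ensembles of trees

### 3.1 Condition of active features

Given $x$, choose a second value for each of $N$ features. Switching these features in all possible ways gives a cube $\{0,1\}^N$ with $x$ at the origin. On this cube, a function in $\mathcal H_k$ is a multilinear polynomial of degree at most $k$. Thus (4) and (5) become vanishing sums of exponentials of polynomials. We write $\partial_jP=P|_{v_j=1}-P|_{v_j=0}$.

**Lemma 1.** For all $k,m\ge1$ and $D\ge0$ there is a number $N(k,m,D)$ with the following property. Suppose that $N\ge N(k,m,D)$ and

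$$\sum_{i=1}^m g_i\,e^{P_i}=0\quad\text{on }\{0,1\}^N,$$

where $P_i$ and $g_i$ are real polynomials of degrees at most $k$ and $D$. Then there is a variable $j$ such that

$$\sum_{i:\ \partial_jP_i(0)=t}g_i(0)\,e^{P_i(0)}=0\qquad\text{for every real }t. \tag{6}$$

We may take $N(1,6,0)=N(1,3,1)=5$.

The proof is given in Appendix A. For $k=1$ and $D=0$ the terms are product tensors, and bounds of this kind are known [9]. For larger $k$, we use a discrete version of the Wronskian argument for Borel's theorem on exponential sums [10]. The conclusion is in the spirit of the Nisan–Szegedy bound on the sensitivity of Boolean functions of low degree [11].

**Definition 3.** A feature $j$ is *active* at $x$ for three given labels if some point $\tilde x$, differing from $x$ only in that feature, has the following two properties.

1. Some log-odds among the three labels differ between $x$ and $\tilde x$.
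2. No two of the three labels are tied at both $x$ and $\tilde x$.

When there are no ties at $x$, this only says that the feature can change the log-odds.

**Theorem 1.** For each $k$ there is a number $N_k$, with $N_1=5$, for which the following holds. Let $H\in\mathcal H_k$, and suppose that at least $N_k$ features are active at $x$ for three given labels.

1. Every twin $H'\in\mathcal H_k$ has the same log-odds as $H$ among these labels at $x$. If the three labels are not all tied at $x$, then $H'(x)=H(x)$.
2. Every $h\in\mathcal H_k$ satisfying (5) on $\mathcal X$ takes equal values on these labels at $x$.

*Proof.* Let $N_k=\max\{N(k,6,0),N(k,3,k)\}$, and form the cube at $x$ from the values in Definition 3.

First, apply Lemma 1 to (4). We obtain a feature $j$ with a corresponding point $\tilde x$. Group the six terms by the factor by which they are multiplied in passing from $x$ to $\tilde x$. By (6), the signed sum of each group vanishes, so each group contains a $z$ and a $w$.

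There is more than one group, because some ratio in (3) changes. There cannot be two groups of size three: their factors $\theta\ne\theta'$ would satisfy $\theta\theta'^2=\theta^2\theta'$ by the product relation in (3). Hence some group is a pair, and $z_i=w_l$ at both $x$ and $\tilde x$. If $l=i\pm1$, then (3) shows that two labels are tied at both points. Therefore $l=i$.

Now multiply the value of each term at $x$ by the $\tau$-th power of its factor. For every real $\tau$, relation (4), the product relation and $z_i=w_i$ remain true. The other two $z$'s thus have the same sum and product as the other two $w$'s, and

$$(z_{i+1}-w_{i+1})(z_{i+1}-w_{i+2})=0\qquad\text{for all }\tau.$$

Both factors are analytic in $\tau$. The second is not identically zero, since labels $i+1$ and $i+2$ are not tied at both points. Hence $z_{i+1}=w_{i+1}$ as well, and $s'$ is proportional to $s$ on the three labels at $x$. If $s$ is not constant on these labels, (2) forces $b(x)=0$, so $H'(x)=H(x)$.

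Second, apply Lemma 1 to (5), with $g_i=h(\cdot,i+2)-h(\cdot,i+1)$. For the resulting feature, the factors of $s_1,s_2,s_3$ are not all equal. One of them, say the third, differs from the other two. Then $g_3(x)=0$ by (6), and so $g_1(x)=-g_2(x)$.

If the first two factors differ, (6) gives $g_1(x)=0$. If they agree, labels 1 and 2 are not tied at $x$, and $g_1(x)(1/s_1-1/s_2)=0$ gives the same conclusion. $\square$

**Remark 2.** The proof of the first assertion only needs each of the $N_k$ features to be active for $H$ or for $H'$.

We call $H$ *rich* if, at every $x$, every pair of labels belongs to a triple with at least $N_k$ active features.

**Corollary 1.** Every rich $H\in\mathcal H_k$ is rigid.

*Proof.* Apply both assertions of Theorem 1 to every point and every pair of labels. $\square$

### 3.2 Typical ensembles

For $k\ge2$, our value of $N_k$ comes from Ramsey's theorem and is very large. After removing a null set of ensembles, a linear number of features is enough. In the next theorem, the elements of $\mathcal X_j$ may be the intervals between the thresholds of the trees. The comparison of tangent spaces in its proof is a standard method for tensor decompositions [12].

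**Theorem 2.** Let each $\mathcal X_j$ be finite with at least two elements, and let $d\ge4k+1$. Then Lebesgue-almost every $H\in\mathcal H_k$ is rigid.

*Proof.* Restriction to the log-odds of three labels on a cube is a surjective linear map, and there are finitely many such restrictions. It therefore suffices to treat $G=3$ and $\mathcal X=\{0,1\}^{4k+1}$.

Let $\mathcal P$ be the space of polynomials of degree at most $k$. Write $A=s_1/s_3=e^f$ and $B=s_2/s_3=e^g$, with $f,g\in\mathcal P$. We work in the open set of full measure where $f$ and $g$ vanish nowhere, and put

$$\alpha=\frac{A}{A-1},\qquad\beta=\frac{B}{B-1}.$$

We claim that almost every $H$ has the following properties.

(a) If $\alpha P+\beta Q=0$ and $P,Q$ have degree at most $2k$, then $P=Q=0$.

(b) No nonzero polynomial of degree at most two vanishes at all the points $(\alpha(x),\beta(x))$.

Each property says that a certain matrix has full column rank. Its entries are rational functions of the exponentials of the coefficients of $f$ and $g$. It is enough to verify each property at one value of these variables, and negative values are allowed.

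For (a), take $A=2\chi$ and $B=2$, where $\chi(x)=(-1)^{\sum_j x_j}$. Then $\alpha=(4+2\chi)/3$ and $\beta=2$, so a relation would imply that $\chi P$ has degree at most $2k$. But all Fourier components of $\chi P$ have degree at least $2k+1$. Hence $P=Q=0$. For (b), let $A$ take four values depending on $x_1,x_2$, and let $B$ take four values depending on $x_3,x_4$. This proves the claim.

Let $\dot f,\dot g$ be the log-odds of $h$. Equation (5) reads $\alpha\dot f-\beta\dot g=0$, so (a) leaves only $h=0$. It remains to prove identifiability.

Twins satisfy

$$\frac{A-1}{B-1}=\frac{A'-1}{B'-1}. \tag{7}$$

The set of pairs $H\ne H'$ satisfying (7) is semialgebraic in the exponentiated coefficients. It is therefore a finite union of smooth manifolds [13]. By Sard's theorem, almost every $H$ is a regular value of the projection $(H,H')\mapsto H$ on each of them.

Suppose that such an $H$ satisfies (a) and (b) and has a twin $H'\ne H$. Every tangent direction at $H$ lifts to a tangent direction at $(H,H')$. Logarithmic differentiation of (7) then gives

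$$\alpha\mathcal P+\beta\mathcal P\subset\alpha'\mathcal P+\beta'\mathcal P.$$

By (a), the left side has dimension $2\dim\mathcal P$, so the two spaces are equal.

Write $\alpha'=\alpha P+\beta Q$ with $P,Q\in\mathcal P$. For every $R\in\mathcal P$, the function $\alpha'R$ also lies in $\alpha\mathcal P+\beta\mathcal P$. By (a), $PR$ and $QR$ lie in $\mathcal P$. Taking for $R$ a monomial of degree $k$ disjoint from a highest monomial of $P$, we see that $P$ is constant. The same holds for $Q$, and the same argument applies to $\beta'$. Thus $\alpha'$ and $\beta'$ are linear forms in $(\alpha,\beta)$ with constant coefficients.

Since $\alpha-1=1/(A-1)$, equation (7) becomes

$$(\alpha'-1)(\beta-1)=(\beta'-1)(\alpha-1).$$

By (b), this is an identity of polynomials in $(\alpha,\beta)$. Hence $\alpha-1$ divides $\alpha'-1$, and comparing constant terms gives $\alpha'=\alpha$. Likewise $\beta'=\beta$, which contradicts $H'\ne H$. $\square$

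By Remark 1, the number $4k+1$ is optimal within a factor of four.

## 4 Decision stumps

### 4.1 The exact number of features

For stumps, Theorem 1 needs five features that act on the same three labels. The next theorem makes no assumption about which labels the features act on.

**Theorem 3.** Let $H\in\mathcal H_1$ have no ties. If $H$ depends on more than $\max(G,4)$ features, then it is identifiable. For every $G\ge3$, some $H\in\mathcal H_1$ without ties depends on exactly $\max(G,4)$ features and is not identifiable.

*Proof.* Let $H'\in\mathcal H_1$ be a twin with $H'(x)\ne H(x)$ at some $x$. For each of the $N$ features on which $H$ depends, choose a second value that changes $H$, and form the cube at $x$.

Suppose first that every switch changes $s_1/s_2$ or $s'_1/s'_2$. Then all $N$ features are active for labels $1,2,3$, for $H$ or for $H'$. Theorem 1 and Remark 2 give $N\le4$.

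Otherwise some switch $j$ changes neither ratio. It must change $s_1/s_y$ for some label, say $y=3$. Rescale so that $s_3=s'_3=1$. By additivity, each switch $i$ multiplies $s_y$ by a constant $\theta_{iy}$, and it also multiplies $s'_y$ by a constant. Switch $j$ multiplies the two distinct points $(s_1,s'_1)$ and $(s_2,s'_2)$ coordinatewise by the same pair $(\theta,\theta')$, with $\theta\ne1$.

Consider a vertex at which switch $j$ is off. By (2), the line through these two points contains $(1,1)$, and so does its image under the multiplication. The line thus contains both $(1,1)$ and $(1/\theta,1/\theta')$, and is the same at all such vertices. Consequently $a$ and $b$ in (2) are constant on this face of the cube. Moreover $b\ne0$, since $H'(x)\ne H(x)$.

For distinct $i,l\ne j$, additivity of $H'$ gives

$$s'_y(0)\,s'_y(e_i+e_l)=s'_y(e_i)\,s'_y(e_l).$$

Substituting (2), we obtain

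$$ab\,s_y(0)(\theta_{iy}-1)(\theta_{ly}-1)=0.$$

Each of the $G-1$ functions $s_y$ with $y\ne3$ is therefore changed by at most one switch other than $j$. Every switch changes at least one of them, so $N\le G$.

This proves the first assertion. The second follows from Examples 1 and 2 below. $\square$

**Remark 3.** The theorem also holds modulo null sets of a product probability measure $\mu$, which allows ties on decision boundaries. Indeed, draw $x$ and $\tilde x$ independently from $\mu$. Every vertex of the cube between them has law $\mu$, so the cube almost surely avoids a given null set. Given $x$, with positive probability $\tilde x$ changes every additive component that is not almost everywhere constant. The proof applies to such a cube.

### 4.2 Examples at the threshold

**Example 1 ($G$ features).** Suppose that each $s_y$ is a function of a single feature. Then $s'_y=s_y+t$ defines a twin in $\mathcal H_1$ for every constant $t$ that keeps these numbers positive. Take $G$ binary features, and let $s_y$ depend on $x_y$, with $2G$ distinct values in all. This proves sharpness for $G\ge4$.

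The synthetic experiment of [1, eq. (57)] happens to be of this kind. It uses $H=(x_1,\,-x_1,\,20-(x_1^2+x_2^2)/3)$ on a bounded square. After adding $x_1^2/3$ to all three entries, each entry depends on one feature. Every small $t<0$ thus gives another additive function which, with a larger mislabeling probability, generates exactly the same data.

**Example 2 (three classes and four features).** We use triples with sum 13 and product 36. The function $c(13-c)^2/36$ equals 4 at $c=1$ and $c=9$. Between these points it has its maximum $\lambda^*$ at $c=13/3$.

For $4<\lambda<\lambda^*$, let $c_0<c_1$ be the two points of $(1,9)$ where it equals $\lambda$, and let $r>1$ satisfy $(r+1/r)^2=\lambda$. The triples

$$T_\lambda(\sigma,i)=\left(\frac{6r^{\sigma}}{\sqrt{c_i}},\ \frac{6r^{-\sigma}}{\sqrt{c_i}},\ c_i\right),\qquad\sigma=\pm1,\quad i=0,1,$$

have the required sum and product.

Put $z=T_\lambda(x_1,x_2)$ and $w=T_{\lambda'}(x_3,x_4)$, and define $s,s'$ by the ratios in (3). This is consistent because the products agree, and it gives $H,H'\in\mathcal H_1$. The ratios in (3) determine the six terms up to a common factor. Since the sums agree, (4) holds, and the points $(s_y,s'_y)$ are collinear.

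As $\lambda\downarrow4$, the triple $z$ tends to $(6,6,1)$ or $(2,2,9)$. As $\lambda'\uparrow\lambda^*$, the entry $w_3$ tends to $13/3$, while $w_1,w_2$ tend in some order to $13/3\pm35/\sqrt{117}$, approximately $7.57$ and $1.10$. Near these limits, at all sixteen vertices, every $z_i$ differs from every $w_l$, and $z_1,z_2$ lie strictly between $w_1$ and $w_2$.

The first fact shows that there are no ties and that $H'\ne H$. By (3), the second shows that $s_1-s_2$ and $s'_1-s'_2$ have the same sign. Hence (2) holds with $a>0$, and $H'$ is a twin. Finally, $s_1/s_2=w_2/z_1$ depends on all four features.

## 5 Estimation of the original posterior

### 5.1 The constant volume condition for all $\eta$

Eta-Boost.M normalizes a score vector $Z$ by fixing $\sum_y\{(1-\eta)e^{Z_y}+\eta Z_y\}$ for one value of $\eta$. Fixing this sum for all $\eta$ at once gives a loss that requires no model of $\delta$.

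Where $p_H\ne p_U$, let $\tilde p_H$ be the unique point on the ray from $p_U$ through $p_H$ with $\mathrm{KL}(p_U,\tilde p_H)=1$, and put $Z_H=\log\tilde p_H$. Then

$$\sum_ye^{Z_H(x,y)}=1,\qquad\sum_yZ_H(x,y)=-G(1+\log G).$$

Where $p_H=p_U$, set every entry of $Z_H$ to $-(1+\log G)$. The loss $L(H)=-\mathrm E\,Z_H(X,Y)$ is symmetric in the sense of [8].

**Remark 4.** Suppose that the labels follow $p_{H,\delta}$ and that $p_H\ne p_U$ almost surely. Then, for every $\delta$, the minimizers of $L$ are the twins of $H$, up to null sets.

*Proof.* Write $p_{H,\delta}=p_U+\kappa(\tilde p_H-p_U)$ with $\kappa(x)>0$. Since $Z_H-Z_{H'}$ has sum zero, the conditional excess loss of $H'$ is $\kappa\sum_y\tilde p_H(Z_H-Z_{H'})$. This equals $\kappa\,\mathrm{KL}(\tilde p_H,\tilde p_{H'})$ if $p_{H'}\ne p_U$, and $\kappa\{1+\mathrm{KL}(\tilde p_H,p_U)\}$ otherwise. $\square$

This loss is discontinuous at $p_U$, so we obtain rates by another method.

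### 5.2 Stability

Let each $\mathcal X_j$ be a compact metric space with a probability measure $\mu_j$ of full support. Suppose that the law of $X$ has a density, with respect to $\mu=\prod_j\mu_j$, lying between two positive constants. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm under the law of $X$. Let $\mathcal H_k(R)$ consist of the measurable elements of $\mathcal H_k$ with $\sup_x|H(x)|\le R$.

We call a continuous $H_*\in\mathcal H_k$ *regular* if every point lies in a finite grid $\Gamma_1\times\cdots\times\Gamma_d$ on which the restriction of $H_*$ is rigid. Section 3 gives two sources of regular functions.

First, every continuous rich function is regular. The alternative feature values that witness richness at one point also do so nearby. By compactness, finite sets $\Gamma_j^0$ contain witnesses for all points. The restriction to $\prod_j(\Gamma_j^0\cup\{x_j\})$ is then rich, and Corollary 1 applies.

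Second, a finite ensemble of trees becomes continuous when each axis is cut at its thresholds into disjoint closed pieces. It is regular if its table of values is rigid. By Theorem 2, this holds for almost every table when at least $4k+1$ axes are cut.

Fix $0\le\eta<1$ and assume $0\le\delta(x)\le\eta/G$, a bound also satisfied in Eta-Boost.M. The observed posterior then lies on the segment

$$S_H(x)=\{p_U+c\,(p_H(\cdot|x)-p_U):\ 1-\eta\le c\le1\}.$$

Let $\rho_{H,H'}(x)$ be the distance between $S_H(x)$ and $S_{H'}(x)$.

**Lemma 2.** Let $H_*\in\mathcal H_k(R)$ be regular. There are $C,r>0$ such that

$$\|H'-H\|\le C\,\|\rho_{H,H'}\|$$

for all $H,H'\in\mathcal H_k(R)$ with $\sup|H-H_*|\le r$.

*Proof.* Let $T_*$ be the table of $H_*$ on a grid $\Gamma$ where it is rigid. We measure tables in the maximum norm over $\Gamma$. We first show that, for some $C,r>0$,

$$|T'-T|\le C\max_\Gamma\rho_{T,T'} \tag{8}$$

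for all tables $T,T'$ of order $k$, bounded by $R$, with $|T-T_*|\le2r$.

Otherwise there are sequences $T_n\to T_*$ and $T'_n\to T'$ with $\max\rho_{T_n,T'_n}=o(|T'_n-T_n|)$. The segments of $T_*$ and $T'$ meet at every point, so these tables are twins and $T'=T_*$. Along a subsequence, $(T'_n-T_n)/|T'_n-T_n|$ tends to a table $h\ne0$ of order $k$.

For any three labels, consider the determinant with rows $1$, $p_T$ and $p_{T'}$. It is $O(\rho_{T,T'})$, because $p_{T'}-p_U$ is within $\rho_{T,T'}/(1-\eta)$ of a multiple of $p_T-p_U$. It is also a smooth positive multiple of the left side of (4), and it vanishes when $T'=T$. Dividing by $|T'_n-T_n|$ and passing to the limit shows that $h$ satisfies (5). This contradicts rigidity and proves (8).

Now fix $x$ and such a grid containing it. Give each coordinate value of the grid a neighborhood so small that moving the values within these neighborhoods changes the table of $H_*$ by at most $r$. Draw all the values independently from the measures $\mu_j$, conditioned on their neighborhoods.

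Every point of the random grid has a bounded density with respect to $\mu$. The point replacing $x$ has law $\mu$ conditioned on a neighborhood $V$ of $x$. Squaring (8) and taking expectations gives

$$\int_V|H'-H|^2\,d\mu\le C'\int\rho_{H,H'}^2\,d\mu.$$

Finitely many such $V$ cover $\mathcal X$. We sum these inequalities, take the smallest $r$, and use the bounds on the density. $\square$

### 5.3 Rate of convergence

We use estimation by pairwise tests, following Birgé [14]. Let $\mathcal F\subset\mathcal H_k(R)$ be finite. For $H',H''\in\mathcal F$, let $m'\in S_{H'}(x)$ and $m''\in S_{H''}(x)$ be a nearest pair of points. Put

$$\psi_{H',H''}(x,y)=\Big\langle m''-m',\ e_y-\frac{m'+m''}{2}\Big\rangle,$$

where $e_y$ is the $y$-th unit vector. This value does not depend on the choice of the nearest pair, and it changes sign when $H'$ and $H''$ are exchanged. From independent examples $(x_i,y_i)$, $i=1,\dots,n$, define

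$$\Psi(H',H'')=\frac1n\sum_{i=1}^n\psi_{H',H''}(x_i,y_i),\qquad \hat H\in\operatorname*{argmin}_{H'\in\mathcal F}\ \max_{H''\in\mathcal F}\Psi(H',H'').$$

**Theorem 4.** Let $H_*\in\mathcal H_k(R)$ be regular. There are $C,r>0$ with the following property. Suppose that the labels follow $p_{H,\delta}$, where $H\in\mathcal H_k(R)$, $\sup|H-H_*|\le r$, and $\delta$ is any measurable function with $0\le\delta\le\eta/G$. Then, for every $t>0$, with probability at least $1-e^{-t}$,

$$\|\hat H-H\|^2\le C\left\{\min_{H_0\in\mathcal F}\|H_0-H\|^2+\frac{\log|\mathcal F|+t}{n}\right\}.$$

The constants do not depend on $H$, $\delta$, $\mathcal F$, $n$ or $t$.

*Proof.* Let $H_0$ attain the minimum, and put $\varepsilon=\|H_0-H\|$ and $\ell=(\log|\mathcal F|+t)/n$. Fix $H''\in\mathcal F$, and abbreviate $\psi=\psi_{H_0,H''}$ and $\rho=\rho_{H_0,H''}$.

The logistic map is 1-Lipschitz. Hence $p_{H,\delta}(\cdot|x)$ is within $|H_0(x)-H(x)|$ of a point $m\in S_{H_0}(x)$. The nearest pair satisfies $\langle m''-m',m-m'\rangle\le0$, so

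$$\mathrm E\psi\le-\tfrac12\|\rho\|^2+\varepsilon\|\rho\|.$$

Also $|\psi|\le\sqrt2\,\rho\le2$. Bernstein's inequality and a union bound give, with probability at least $1-e^{-t}$ and for all $H''$,

$$\Psi(H_0,H'')\le\mathrm E\psi+2\|\rho\|\sqrt\ell+\tfrac43\ell\le-\tfrac14\|\rho\|^2+K,\qquad K=2\varepsilon^2+10\ell.$$

The definition of $\hat H$ now gives $\Psi(\hat H,H_0)\le K$. Antisymmetry gives

$$\Psi(\hat H,H_0)\ge\tfrac14\|\rho_{H_0,\hat H}\|^2-K.$$

Thus $\|\rho_{H,\hat H}\|\le\|\rho_{H_0,\hat H}\|+\varepsilon\le\sqrt{8K}+\varepsilon$, and Lemma 2 completes the proof. $\square$

Suppose that $H$ belongs to a class with metric entropy $O(\varepsilon^{-\nu})$. Taking for $\mathcal F$ a net of radius $n^{-1/(2+\nu)}$ gives squared error $O_P(n^{-2/(2+\nu)})$. On $[0,1]^d$, the entropy bounds in [15, Theorems 2.7.1 and 2.7.5] give two examples.

1. Combinations of stumps with bounded total absolute coefficient have $\nu=1$, so the squared error is $O_P(n^{-2/3})$.
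2. Sums of functions of $k$ features with bounded Hölder norm of order $\gamma$ have $\nu=k/\gamma$, so the squared error is $O_P(n^{-2\gamma/(2\gamma+k)})$.

These are the usual rates without mislabeling [16, 17].

The mislabeling probability can be examined afterwards. For any region $V$, model (1) gives

$$\mathrm E\big[1_V\langle e_Y-p_U,\ p_H-p_U\rangle\big]=\mathrm E\big[1_V(1-G\delta)\,|p_H-p_U|^2\big].$$

Substituting $\hat H$ and averaging over fresh examples estimates a weighted mean of $\delta$ on $V$. The form of $\delta$ assumed by Eta-Boost.M can therefore be checked against data.

## 6 Conclusions

With three or more classes and enough relevant features, the mislabeling probability in the model of [1] need not be specified. The interaction order of the weak hypotheses determines it together with the original posterior, and an arbitrary mislabeling probability below $\eta/G$ leaves the rates of estimation unchanged. For decision stumps without ties, identification can fail with $\max(G,4)$ relevant features but not with more.

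The results rely on uniform exchange among the labels and on a feature space with product structure. The estimator of Section 5.3 is an exhaustive search, and its constant is not explicit. An efficient algorithm with the same rate, and the true growth of $N_k$, remain open.

## Appendix A: Vanishing exponential sums on a cube

We prove Lemma 1, beginning with the two explicit values.

**The value five.** For $(k,m,D)=(1,6,0)$, put $F(v)=(e^{P_i(v)})_{i\le6}$. We may assume that some $g_i$ is nonzero. For $(k,m,D)=(1,3,1)$, put $F(v)=(e^{P_i(v)},\,g_i(v)e^{P_i(v)})_{i\le3}$. In both cases, the assumed identity places all the vectors $F(v)$ in a hyperplane of $\mathbb R^6$. Switching $v_j$ on applies a fixed linear map $M_j$ to $F(v)$.

Let $W_j$ be the span of the vectors $F(v)$ with $v$ supported on the first $j$ variables. Since $\dim W_0=1$ and $\dim W_5\le5$, we have $W_j=W_{j-1}$ for some $j\le5$. Then $M_j$ preserves $W_{j-1}$, so $M_j^nF(0)$ lies in the hyperplane for every $n\ge0$. That is,

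$$\sum_i\{g_i(0)+n\,\partial_jg_i\}\exp\{P_i(0)+n\,\partial_jP_i\}=0.$$

Linear independence of the sequences $e^{nt}$ and $ne^{nt}$ gives (6).

**Reduction to full polynomials.** In the general case, absorb constants into the $g_i$ so that $P_i(0)=0$. Call a nonzero multilinear polynomial *full* if every multilinear monomial of its degree has a nonzero coefficient. Fixing some variables preserves fullness and degree, as long as enough variables remain.

Color each set of at most $\max(k,D)$ variables by recording which of the polynomials $P_i-P_{i'}$ and $\sum_{i\in I}g_i$, for $I\subset\{1,\dots,m\}$, contain the corresponding monomial. By Ramsey's theorem, if $N$ is large enough, there is a set $J$ of any prescribed size on which the color depends only on cardinality. Set the other variables to zero. Each of the listed polynomials is now zero or full.

Merge the terms with equal $P_i$, and delete those whose coefficient is zero. If nothing remains, (6) holds for every $j\in J$. Otherwise we have a nonempty vanishing sum in which all $g_i$ and all $P_i-P_{i'}$ with $i\ne i'$ are full. We show by induction on $k$ that this is impossible for large $J$.

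**The case $k=1$.** Write $P_i=\sum_ja_{ij}v_j$. For each $j$, the numbers $a_{ij}$ are distinct. The operation

$$f\mapsto f|_{v_j=1}-e^{a_{lj}}f|_{v_j=0}$$

removes the variable $v_j$ and replaces $g_i$ by

$$(e^{a_{ij}}-e^{a_{lj}})\,g_i|_{v_j=0}+e^{a_{ij}}\partial_jg_i.$$

It lowers the degree of $g_l$, or annihilates $g_l$ if it is constant. It raises no degree, and for $l\ne1$ it keeps $g_1$ full. Applying it $D+1$ times for each $l\ne1$, with a new variable each time, leaves one nonzero term. This is a contradiction.

**The case $k\ge2$.** Divide the indices into classes $I_1,\dots,I_r$, putting $i$ and $i'$ together if $P_i-P_{i'}$ has degree at most one. Choose an exponent $Q_b$ from each class $I_b$. Split the variables into two blocks $(u,v)$, where $v$ contains $N(k-1,m^m,mD)$ variables. For $b\ne b'$ and a variable $j$ of the block $v$, the polynomial

$$f_{bb'j}(u)=\partial_j(Q_b-Q_{b'})(u,0)$$

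is full and nonconstant.

We use an inequality of Razborov and Viola [18]; see also [19, Theorem 1.3]. If a multilinear polynomial of degree $l\ge1$ contains $n$ pairwise disjoint monomials of degree $l$, then at a uniform random vertex it takes any given value with probability $O(n^{-1/(l2^{l+1})})$.

Hence, when the block $u$ is large enough, random sampling gives arbitrarily many points $u$ at which no $g_i(u,0)$ vanishes and on which each $f_{bb'j}$ is injective. Repeatedly passing to monotone subsequences leaves points $u^1,\dots,u^r$ along which every $f_{bb'j}$ is strictly monotone.

Consider the $r\times r$ matrix

$$M_{ab}(v)=\sum_{i\in I_b}g_i(u^a,v)\exp\{P_i(u^a,v)-Q_b(0,v)\}.$$

By the assumed identity, it annihilates the vector $(e^{Q_b(0,v)})_b$. Thus $\det M(v)=0$ for all $v$.

Expand the determinant into terms indexed by sequences $(i_1,\dots,i_r)$ containing one index from each class. There are at most $m^m$ terms. Their coefficients $\pm\prod_ag_{i_a}(u^a,v)$ have degree at most $mD$ and are nonzero at $v=0$. Their exponents have degree at most $k-1$ in $v$, since the terms of degree $k$ cancel within each matrix entry. By induction, (6) holds for this expansion and some variable $j$ of the block $v$.

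Let $b(a)$ be the class of $i_a$. Up to a constant common to all terms, applying $\partial_j$ to the exponent at $v=0$ gives

$$\sum_a\partial_jQ_{b(a)}(u^a,0)+\sum_a\partial_j(P_{i_a}-Q_{b(a)}). \tag{9}$$

Within a class, the numbers $\partial_j(P_i-Q_b)$ are distinct constants. The second sum is therefore maximized by a unique choice of one index from each class.

For the first sum, order the classes by declaring $b'\prec b$ when $f_{bb'j}(u^a)$ increases with $a$. This is a total order. If $a<a'$ and $b(a')\prec b(a)$, exchanging these two classes strictly increases the sum. The first sum thus has a unique maximizing permutation.

Consequently exactly one term attains the largest value of (9). Its coefficient is nonzero at $v=0$, which contradicts (6). $\square$

## References

[1] T. Takenouchi, S. Eguchi, N. Murata and T. Kanamori. Robust boosting algorithm against mislabeling in multiclass problems. *Neural Computation*, 20, 2008.

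[2] J. Friedman, T. Hastie and R. Tibshirani. Additive logistic regression: a statistical view of boosting. *Annals of Statistics*, 28, 2000.

[3] R. Duan, Y. Ning, J. Shi, R. J. Carroll, T. Cai and Y. Chen. On the global identifiability of logistic regression models with misclassified outcomes. arXiv:2103.12846, 2021.

[4] Q. Zhang, Q. Tian and P. Li. Neyman-Pearson multiclass classification under label noise via empirical likelihood. arXiv:2603.21623, 2026.

[5] A. Lewbel. Identification of the binary choice model with misclassification. *Econometric Theory*, 16, 2000.

[6] A. Berthon, B. Han, G. Niu, T. Liu and M. Sugiyama. Confidence scores make instance-dependent label-noise learning possible. *ICML*, 2021.

[7] Y. Liu, H. Cheng and K. Zhang. Identifiability of label noise transition matrix. *ICML*, 2023.

[8] A. Ghosh, H. Kumar and P. S. Sastry. Robust loss functions under label noise for deep neural networks. *AAAI*, 2017.

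[9] B. Lovitz and F. Petrov. A generalization of Kruskal's theorem on tensor decomposition. *Forum of Mathematics, Sigma*, 11, 2023.

[10] É. Borel. Sur les zéros des fonctions entières. *Acta Mathematica*, 20, 1897.

[11] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4, 1994.

[12] L. Chiantini and G. Ottaviani. On generic identifiability of 3-tensors of small rank. *SIAM Journal on Matrix Analysis and Applications*, 33, 2012.

[13] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[14] L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 42, 2006.

[15] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[16] E. Mammen and S. van de Geer. Locally adaptive regression splines. *Annals of Statistics*, 25, 1997.

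[17] C. J. Stone. The use of polynomial splines and their tensor products in multivariate function estimation. *Annals of Statistics*, 22, 1994.

[18] A. Razborov and E. Viola. Real advantage. *ACM Transactions on Computation Theory*, 5, 2013.

[19] R. Meka, O. Nguyen and V. Vu. Anti-concentration for polynomials of independent random variables. *Theory of Computing*, 12, 2016.
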